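# Darboux's Theorem Meets Dissipation: Energy-Based Neural Networks with a Single Damper

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based neural network with a learned coordinate transformation has one fixed ingredient, a constant matrix $G$. For skew-symmetric $G$, Darboux's theorem explains which systems the model describes. We answer the corresponding question for dissipative $G$. For every invertible $G$ with non-zero dissipation, even of rank one, a system with a strict Lyapunov function is exactly of the model's form as soon as it has that form near each equilibrium, with consistent orientations. We then determine all universal matrices. With $G=S-R$ split into skew-symmetric and symmetric parts, they are those for which $\det(S-\lambda R)$ is a non-zero multiple of $\lambda$. In particular, a generic strictly dissipative system of odd dimension is smoothly conjugate to a Hamiltonian system coupled to one relaxing variable. In even dimensions no matrix is universal, and for a single damper the only obstruction for generic systems is a chirality of the equilibria.

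## Introduction

A system that conserves or loses an energy $V$ is commonly written as
$$\frac{dx}{dt}=\Gamma(x)\nabla V(x),\qquad \Gamma+\Gamma^\top\le 0,\qquad x\in\mathbb R^N. \tag{1}$$
To learn such dynamics, Chen, Matsubara, and Yaguchi (2022) consider the model
$$\frac{dx}{dt}=\Big(\frac{\partial u}{\partial x}\Big)^{-1}G\,\Big(\frac{\partial u}{\partial x}\Big)^{-\top}\nabla H, \tag{2}$$
where $u$ and $H$ are neural networks and $G$ is a constant non-degenerate matrix, either skew-symmetric or negative semidefinite. In the coordinate $u$, the model reads $\dot u=G\nabla H$.

Their universal approximation theorem assumes that the target already has the form (2), with the same $G$. For Hamiltonian targets, Darboux's theorem justifies this locally. For dissipative targets, the tensor $\Gamma$ has local invariants, such as the rank of its symmetric part or a curvature, so it usually cannot be transformed into $G$.

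However, the model has to reproduce only the vector field, and it may use a different energy. We therefore ask: *which dissipative systems have the form (2), and how should $G$ be chosen?*

It turns out that dissipation of rank one is enough. If $N=2M+1$, then a generic system with a strict Lyapunov function is, on any compact set, smoothly conjugate to
$$\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q},\qquad \dot z=-\frac{\partial H}{\partial z},\qquad q,p\in\mathbb R^M,\ z\in\mathbb R. \tag{3}$$
The system may have any finite number of equilibria, connected in any way. In contrast, no matrix with a definite symmetric part is universal when $N\ge2$.

Our contributions are the following.

1. **A Darboux-type theorem that reduces the exact representation of a dissipative system to its equilibria (Theorem 4).**
2. **A determination of all matrices $G$ for which (2) is universal (Theorem 5).**
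3. **A complete description of the generic systems of even dimension that one damper can represent (Theorem 6).**

## Related work

Systems with Lyapunov functions were put in the form (1) by McLachlan, Quispel, and Robidoux (1998). Bárta, Chill, and Fašangová (2012) showed that $\Gamma$ can be taken symmetric away from the equilibria, and Brooks and Maas (2022) determined when this extends across non-degenerate equilibria. In these results the energy is given and $\Gamma$ depends on the state. We prescribe a constant matrix and solve for the energy and the coordinates.

On the basin of a single stable equilibrium, Grüne, Sontag, and Wirth (1999) and Kvalheim and Sontag (2025) conjugate the flow to $\dot u=-u$. Their conjugacies are in general not diffeomorphisms at the equilibrium. Rana et al. (2020) learn stable systems on a similar principle. For linear systems, the reduction to one damper is essentially the canonical form of Schwarz (1956), of which Lemma 2 is a variant. We know of no earlier nonlinear, global version with semidefinite dissipation, and of no classification of the universal matrices.

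Our proof borrows several ideas. That a rapidly oscillating energy changes the effective motion is known from the theory of wiggly energies (Abeyaratne, Chu, and James 1996; Menon 2002). We use such oscillations as corrugations in the manner of Nash (1954). Agrachev and Caponigro (2009) studied exact controllability on diffeomorphism groups, and linearizing about a specially prepared control is in the spirit of the return method of Coron (1992).

## Brief introduction to dissipative systems and the tools

All objects are $C^\infty$, $N\ge2$, and $K\subset\mathbb R^N$ is compact. We write $Xf=\nabla f\cdot X$, and $\Phi_X^t$ is the flow of $X$. Throughout,
$$G=S-R,\qquad S^\top=-S,\qquad R=R^\top\ge0 .$$

**Definition 1.** A vector field $X$ is *strictly dissipative* if, on a neighborhood of $K$, it has finitely many zeros and there is a function $V$ with $XV<0$ at all other points. It is *non-resonant* if at each zero the eigenvalues satisfy $\lambda_i\ne\sum_jm_j\lambda_j$ for all $i$ and all $m\in\mathbb Z_{\ge0}^N\setminus\{0,e_i\}$.

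Almost every matrix satisfies this eigenvalue condition. It implies that the eigenvalues are simple and that $\lambda_i+\lambda_j\neq0$ for all $i,j$.

**Definition 2.** $G$ *represents* $X$ on $K$ if $X$ equals the right-hand side of (2) near $K$, for some diffeomorphism $u$ of $\mathbb R^N$ and some function $H$.

**Definition 3.** Let $A$ be a real matrix without real eigenvalues. Consider the complex structure that acts as $i$ on the generalized eigenspaces with $\operatorname{Im}\lambda>0$, and let $o(A)=\pm1$ be its orientation. If $A$ is hyperbolic with $2k$ unstable eigenvalues, its *chirality* is $(-1)^ko(A)$.

The sign $o$ is locally constant, and $o(UAU^{-1})=\operatorname{sgn}(\det U)\,o(A)$. It follows that $o(USU^\top)=\operatorname{sgn}(\det U)\,o(S)$ for invertible skew-symmetric $S$.

We use three known theorems.

**Theorem 1 (Sternberg 1958).** *Near a non-resonant zero, a vector field is smoothly conjugate to its linear part, by a map tangent to the identity.*

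**Theorem 2 (Averaging; see Sanders, Verhulst, and Murdock 2007).** *Let $F(x,s,\delta)$ be smooth and periodic in $s$, and let $\bar F$ be the mean of $F(x,\cdot,0)$. As $\delta\to0$, the solutions of $dx/d\theta=F(x,\theta/\delta,\delta)$ converge to those of $dx/d\theta=\bar F(x)$, uniformly on compact sets of times and initial points for which the latter exist.*

Applying this to the variational equations gives convergence of all derivatives with respect to the initial point.

**Theorem 3 (Hamilton 1982, III.1.1.3 and II.3.3).** *A smooth tame map between open subsets of tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses. On a closed manifold, the solution of an invertible linear elliptic system is a smooth tame function of the coefficients and the right-hand side.*

## Main Results

### Reduction to the Equilibria

**Assumption 1.** $G$ is invertible and $R\ne0$.

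**Theorem 4.** *Under Assumption 1, let $X$ be strictly dissipative. Then $G$ represents $X$ on $K$ if and only if each zero in $K$ has a local chart in which $X=G\nabla h$ for some function $h$, and these charts can all be chosen with the same orientation.*

The proof has two parts. We first build a field $G\nabla H$ that agrees with $X$ near the critical levels of a common Lyapunov function. We then modify $H$ between these levels so that the two fields have the same transition maps. The second part rests on Theorem 7 below, and the full argument is in Appendix A.

**Remark 1.** The condition $R\neq0$ is needed. The field $-x$ on a spherical shell is strictly dissipative and has no zeros. It is not Hamiltonian in any coordinates, because each of its first integrals has a critical point.

### Universal Approximation Properties

Let $D_r$ be the $M\times M$ diagonal matrix whose first $r$ diagonal entries are $1$ and whose others are $0$. The matrix of a mechanical system with $r$ dampers is
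$$G_{M,r}=\begin{pmatrix}O&I\\-I&-D_r\end{pmatrix}.$$
Equation (3) corresponds to $G_{M,0}\oplus(-1)$.

**Theorem 5.** *Let $K$ be a closed ball. The following are equivalent.*

*(a) $G$ represents every non-resonant strictly dissipative field on $K$.*

*(b) Every system (1) is a $C^1(K)$ limit of models (2) in which $u$ and $H$ are $\tanh$ networks and $\partial u/\partial x$ is invertible on $K$.*

*(c) $\det(S-\lambda R)=c\lambda$ for all $\lambda$, with a constant $c\neq0$.*

*Condition (c) holds exactly when $N=2M+1$ and $G$ is congruent to some $G_{M,r}\oplus(-1)$. In that case (a) and (b) hold for every compact $K$, and (b) holds in every $C^m(K)$.*

**Theorem 6.** *Let $N=2M$, and let $X$ be non-resonant and strictly dissipative. Then $G_{M,1}$ represents $X$ on $K$ if and only if all zeros in $K$ without real eigenvalues have the same chirality.*

The proofs use two lemmas. Let $\epsilon\in\{0,1\}$ be the parity of $N$. Transposition shows that the polynomial $\det(S-\lambda R)$ has this parity.

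**Lemma 1.** *If $\det(S-\lambda R)=c\lambda^\epsilon$ with $c\ne0$, then $G$ is congruent to some $G_{M,r}$ when $\epsilon=0$, and to some $G_{M,r}\oplus(-1)$ when $\epsilon=1$. The converse also holds.*

*Proof.* Let $\epsilon=0$, and write $R=CC^\top$ with $C$ injective. Then $\det(I-\lambda C^\top S^{-1}C)=1$ for all $\lambda$. The skew-symmetric matrix $C^\top S^{-1}C$ is therefore nilpotent, hence zero. So the columns of $C$ are isotropic for $S^{-1}$, and we complete them to a symplectic basis.

If $\epsilon=1$, the simple zero at $\lambda=0$ forces $\ker S$ to be a line on which $R$ is positive. This line and its $R$-orthogonal complement split $G$ as $G'\oplus(-1)$, and the first case applies to $G'$. The converse is a direct computation. ∎

**Lemma 2.** *Let $G$ be invertible with $\operatorname{rank}R=1$. If $A$ has simple eigenvalues with $\lambda_i+\lambda_j\neq0$ for all $i,j$, then $A$ is similar to $GB$ for some symmetric $B$.*

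*Proof.* Choose a real vector $b$ whose components $b_i$ in an eigenbasis of $A$ are all non-zero. The equation $AP+PA^\top=-2bb^\top$ has a unique solution, which is real and symmetric. In the eigenbasis it is
$$P_{ij}=-\frac{2b_ib_j}{\lambda_i+\lambda_j}. \tag{4}$$
By Cauchy's determinant formula, $P$ is invertible. Thus $AP=S'-bb^\top$ is invertible, with $S'$ skew-symmetric.

When the dissipation has rank one, the determinant in Lemma 1 has degree at most one, so by parity that lemma applies to both $AP$ and $G$. Hence $UAPU^\top=G$ for some $U$, and $UAU^{-1}=G\,(UPU^\top)^{-1}$. ∎

*Proof of Theorem 5.* **(c) ⇒ (a).** By Lemma 1, $G$ is congruent to the direct sum of $r$ copies of $G_{1,1}$ and of $G_{M-r,0}\oplus(-1)$. Each summand has dissipation of rank one.

The linearization $A$ at a zero splits into $M$ invariant planes and a line. Applying Lemma 2 blockwise gives $UAU^{-1}=GB$ with $B$ symmetric. Since $N$ is odd, we may replace $U$ by $-U$ to obtain $\det U>0$. Theorem 1 now supplies the charts required by Theorem 4.

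**(a) ⇒ (b).** In (1), add a small linear function to $V$ to make it Morse. Subtract a small multiple of $I$ from $\Gamma$, and then add a much smaller generic constant matrix. The resulting field is strictly dissipative and non-resonant, so it has the form (2). Finally, $\tanh$ networks are dense in $C^{m+1}$ on compact sets (Hornik, Stinchcombe, and White 1990), so we can approximate $u$ and $H$.

**(b) ⇒ (c).** Let $J$ be skew-symmetric with eigenvalues $\pm i$, together with a simple eigenvalue $0$ if $N$ is odd. The linear field with matrix $J-I/k$, centered in $K$, has the form (1). A model that is sufficiently $C^1$-close to it has a zero whose linearization $A_k$ is within $k^{-2}$ of $J-I/k$.

The matrix $A_k$ is similar to $GB_k$, where $B_k$ is the Hessian of the energy in the coordinate $u$. So $G$ and $B_k$ are invertible. Since $GB_k$ is stable and
$$(GB_k)B_k^{-1}+B_k^{-1}(GB_k)^\top=-2R,$$
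we have $B_k>0$. Hence $A_k$ is similar to $B_k^{1/2}GB_k^{1/2}=:S_k-R_k$. In the Frobenius norm,
$$\|R_k\|\le\operatorname{tr}R_k=-\operatorname{tr}A_k=O(1/k),\qquad \|S_k\|^2=\|R_k\|^2-\operatorname{tr}A_k^2=O(1).$$
Consider the identity
$$\frac{\det(S-\lambda R)}{\det G}=\frac{\det(S_k-\lambda R_k)}{\det A_k}.$$
On the right, the coefficient of $\lambda^j$ in the numerator is $O(k^{-j})$, while $|\det A_k|\asymp k^{-\epsilon}$. Letting $k\to\infty$ and using parity gives $\det(S-\lambda R)=c\lambda^\epsilon$ with $c\ne0$.

It remains to exclude even $N$. In that case $S$ is invertible, and for large $k$ the matrices $S_k-\lambda R_k$, $0\le\lambda\le1$, have no real eigenvalues. Therefore $o(GB_k)=o(S_k)=o(S)$, that is,
$$o(A_k)=\operatorname{sgn}\det(\partial u/\partial x)\cdot o(S). \tag{5}$$
The same reasoning applies to a mirror image $J'$ of $J$, for which $o(J')=-o(J)$.

Take $V$ with two minima inside $K$, both with Hessian $I$. Let $\Gamma(x)$ be a convex combination of $J-I/k$ and $J'-I/k$, equal to the first near one minimum and to the second near the other. By (5), any sufficiently close model has $\det(\partial u/\partial x)$ of both signs on the connected set $K$. This is a contradiction. ∎

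Theorem 6 is proved in Appendix B.

**Remark 2.** There are two ways around the obstruction in even dimensions. One can append an equation $\dot z=-\mu z$ with generic $\mu>0$ and apply Theorem 5. Alternatively, one can settle for uniform approximation. In the proof of (a) ⇒ (b), replace $\Gamma$ by a generic symmetric negative definite matrix very near each zero. This change is $C^0$-small and makes all eigenvalues real, so Theorem 6 applies.

### Prescribing the Transition Map

In this subsection Assumption 1 holds, and $X_0=G\nabla H$ is complete.

**Assumption 2.** For a closed hypersurface $\Sigma$, the flow of $X_0$ identifies the cylinder $\Sigma\times\mathbb R$ with an open subset of $\mathbb R^N$. In its coordinates $(y,t)$ we have $X_0=\partial_t$. The set $\{a\le H\le b\}$ is a compact subset of the cylinder, and along every line $\{y\}\times\mathbb R$ the function $H$ goes from above $b$ to below $a$.

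The levels of $H$ need not be transverse to $X_0$. When $R$ has rank one, every compact regular level has tangencies.

Let $Y$ be a field on the cylinder that equals $\partial_t$ outside a compact set. We call $Y$ *passing* if all its orbits run from $t=-\infty$ to $t=+\infty$. It suffices to check this for the orbits that come from $-\infty$, since their union is then open and closed.

For a passing field, let $\Psi$ be the diffeomorphism that maps $\partial_t$ to $Y$ and is the identity for $t\ll0$. For $t\gg0$ it coincides with a map
$$\mathsf s(Y):(y,t)\mapsto(\phi(y),\,t-\tau(y)).$$
We call $\mathsf s(Y)$ the *transition map*, $\phi$ the *holonomy*, and $\tau$ the *delay*. Let $\mathcal T$ be the group of all maps of this form with $\phi$ isotopic to the identity, in the $C^\infty$ topology.

For an open interval $I\subset(a,b)$, let $\mathcal R(I)$ consist of the elements of $\mathcal T$ that equal $\mathsf s(X_0+G\nabla f)$ up to a constant delay, for some $f$ with compact support in $\{H\in I\}$. Since $H$ does not increase outside the supports,
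$$\mathcal R(I_2)\,\mathcal R(I_1)\subset\mathcal R(I)\quad\text{if } I_1,I_2\subset I \text{ and } I_1 \text{ lies above } I_2. \tag{6}$$

**Theorem 7.** *Under Assumptions 1 and 2, $\mathcal R(I)=\mathcal T$ for every $I$.*

We show that $\mathcal R(I)$ is dense and has an interior point. The first lemma trades a term that is not a gradient for an oscillating energy.

**Lemma 3.** *Let $Y$ be passing and let $\beta$ have compact support. Suppose that a function $\Theta$ satisfies $e:=Y\Theta>0$ and $r:=\nabla\Theta^\top R\nabla\Theta>0$ on $\operatorname{supp}\beta$. Put*
$$\alpha=\beta\sqrt{\beta^2+2e/r},\qquad Y_\delta=Y-\beta^2G\nabla\Theta+G\nabla\big(\delta\alpha\sin(\Theta/\delta)\big).$$
*Then $Y_\delta$ is passing for small $\delta$, and $\mathsf s(Y_\delta)\to\mathsf s(Y)$ in $C^\infty$.*

*Proof.* Put $s=\Theta/\delta$ and $c=e+r\beta^2$. Near $\operatorname{supp}\beta$,
$$Y_\delta=Y+(\alpha\cos s-\beta^2)G\nabla\Theta+\delta\sin s\;G\nabla\alpha,\qquad Y_\delta\Theta=c-r\alpha\cos s+O(\delta).$$
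Since $c^2-r^2\alpha^2=e^2>0$, we can use $\Theta$ as the independent variable there, and treat the elapsed time as an additional unknown. The means over $s$ are
$$\Big\langle\frac1{c-r\alpha\cos s}\Big\rangle=\frac1e,\qquad \Big\langle\frac{\alpha\cos s}{c-r\alpha\cos s}\Big\rangle=\frac1r\Big(\frac ce-1\Big)=\frac{\beta^2}e .$$
So in the averaged system $dx/d\Theta=Y/e$, and time elapses at the rate $1/e$. This is the flow of $Y$.

The visits of a given orbit of $Y$ to $\operatorname{supp}\beta$ lie in finitely many disjoint arcs on which $e,r>0$ and whose endpoints are outside $\operatorname{supp}\beta$. Apply Theorem 2 near each arc. Near the rest of the orbit, $Y_\delta=Y$. This gives $C^\infty$ convergence for nearby initial points, and $\Sigma$ is compact. ∎

**Lemma 4.** *$\mathcal R(I)$ is dense in $\mathcal T$.*

*Proof.* By (6), it suffices to approximate, in every interval, all pure delays and all holonomies.

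*Delays.* Modulo a constant we may assume $\tau>0$. Every line meets the open set $\{H\in I,\ X_0H<0\}$. So there is $\kappa$ with compact support in this set and $\int\kappa^2dt=\tau(y)$. Put $\beta=\kappa/\sqrt{1+\kappa^2}$. The field $(1-\beta^2)X_0$ has trivial holonomy and delay $\tau$. Lemma 3 with $\Theta=-H$ replaces it by a field $X_0+G\nabla f$.

*Holonomies.* Take a bump function $\rho=\rho(H)$ supported in $I$. The field $X_0-\rho^2\nabla H$ is passing, because it increases $\sigma=\eta t-H$ for small $\eta>0$. Scaling $\rho$ shows that its holonomy is isotopic to the identity. It crosses the levels of $H$ transversally where $\rho\ne0$, so by adding a field tangent to these levels we can insert any isotopy. Thus any given $\phi$ is the holonomy of a field
$$Y=X_0+\rho^2Z,\qquad ZH<0\ \text{on }\operatorname{supp}\rho .$$

Call a vector $v$ *admissible* at $x$ if $k=G^{-1}v-\nabla H(x)$ satisfies $k\cdot v>0$ and $Rk\ne0$. This is an open condition. It implies $\nabla H\cdot v<0$, because $v^\top G^{-1}v\le0$. Conversely, if $\nabla H\cdot v<0$ and $RG^{-1}v\ne0$, then all small positive multiples of $v$ are admissible.

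Hence $Z$ is locally a combination, with positive coefficients, of a constant basis of admissible vectors. A partition of unity by squares gives
$$Y=X_0+\sum_{j=1}^m\gamma_j^2v_j,$$
where the constant vector $v_j$ is admissible on the compact set $\operatorname{supp}\gamma_j$. Decrease $\eta$ so that $v_j\sigma>0$ there.

Next we separate the supports. Write $\hat w=w/(w\sigma)$ for a field $w$. Then $\hat Y=p_0\hat X_0+\sum_jp_j\hat v_j$ is a convex combination, in which $\min p_0>0$ and each $p_j$ is a smooth square.

Choose smooth functions $\chi_j(x,s)$, $1$-periodic in $s$, with disjoint supports and $\int_0^1\chi_j^2ds>p_j(x)$. For this, take smoothed indicators of consecutive intervals of lengths $p_j(x)+\min p_0/m$. Then $q_j=p_j\chi_j^2/\int_0^1\chi_j^2ds$ is a smooth square, is less than $1$, and has mean $p_j$. By Theorem 2, with $\sigma$ as the independent variable, the holonomy of
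$$\hat X_0+\sum_jq_j(x,\sigma/\delta)\,(\hat v_j-\hat X_0)$$
tends to $\phi$ as $\delta\to0$.

Fix a small $\delta$. This field is a positive multiple of the passing field $X_0+\sum_j\beta_j^2(v_j-X_0)$, where
$$\frac{\beta_j^2}{1-\beta_j^2}=\frac{q_j}{1-q_j}\cdot\frac{X_0\sigma}{v_j\sigma}.$$
The $\beta_j$ can be taken smooth, and their supports are disjoint.

Finally, put $\Theta_j=G^{-1}v_j\cdot x-H$ and $k=\nabla\Theta_j$, so that $v_j-X_0=Gk$. On $\operatorname{supp}\beta_j$ we have
$$k^\top Rk>0,\qquad k\cdot v_j>0,\qquad k\cdot X_0=k\cdot v_j+k^\top Rk>0 .$$
So Lemma 3 applies to each $j$ in turn, and it leaves a field of the form $X_0+G\nabla f$. ∎

**Lemma 5.** *$\mathcal R(I)$ has an interior point.*

*Proof.* Let $\mathfrak t$ be the space of $t$-independent vector fields on the cylinder. These are the sections of $T\Sigma\oplus\mathbb R$. Let $\Psi_f$ be the map $\Psi$ of a passing field $X_0+G\nabla f$. By variation of constants, the derivative of the transition map at $f$, left-translated to the identity, is
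$$D_f\hat f=\int\Psi_f^*(G\nabla\hat f)\,dt\in\mathfrak t .$$

For a compactly supported function $\kappa$ and $\psi\in C^\infty(\Sigma)$, take $\hat f=\kappa\cdot(\psi\circ\Psi_f^{-1})$. Then $D_f\hat f$ is a first-order differential operator applied to $\psi$. For $f=0$ we call this operator $P_\kappa$. If $\Psi_f^{-1}=g^{-1}$ near $\operatorname{supp}\kappa$ for some $g\in\mathcal T$, it is
$$P_\kappa^g\psi=g^*P_\kappa(\psi\circ g^{-1}),$$
which depends on $g$ only modulo constant delays. We build a surjective sum of such operators. We describe this for connected $\Sigma$; in general one takes the operators of all components together.

*Step 1: a limit operator.* Choose $\nu$ with $R\nu\neq0$ and $\operatorname{range}R\not\subset\mathbb R\,G\nu$. Fix $c\in I$, and let $x_0=(y_0,t_0)$ maximize $\nu\cdot x$ on the level $H=c$. There $\nabla H$ is parallel to $\nu$. Hence $X_0H(x_0)<0$, and there is a covector $\xi$ with $\xi\cdot X_0(x_0)=0$ and $\xi\cdot G\xi\ne0$. We regard $\xi$ as a covector of $\Sigma$ at $y_0$.

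Let $\kappa=\kappa_0\,\varepsilon^{-1}\varrho((H-c')/\varepsilon)$. Here $\kappa_0$ is a bump at $x_0$ supported in $\{X_0H<0\}$, and $\varrho$ is a bump on $\mathbb R$. After integration by parts, the coefficients of $P_\kappa$ are sums of integrals $\int\kappa F\,dt$ with smooth $F$, and of their $y$-derivatives. They converge in $C^\infty$ as $\varepsilon\to0$ and $c'\to c$. We normalize the limit operator $P$ so that its symbol at $(y_0,\xi)$ is $G\xi$.

*Step 2: a surjective symbol.* Given $y\in\Sigma$ and a covector $\zeta\neq0$ at $y$, consider those $g\in\mathcal T$ that map the line $y$ to the line $y_0$ and satisfy $g^*\xi=\pm\zeta$. We fix the sign, which is dictated by orientation when $\dim\Sigma=1$. The symbol of $P^g$ at $\zeta$ is $\pm Dg^{-1}G\xi$.

As $D\phi(y)$ and $d\tau(y)$ vary, these vectors fill the affine hyperplane $\{w:\zeta\cdot w=\xi\cdot G\xi\}$. This hyperplane misses the origin, so it spans the fiber. By compactness, some finite sum $\mathcal P(\psi_1,\dots,\psi_m)=\sum_kP^{g_k}\psi_k$ has a surjective symbol. Then $\ker\mathcal P^*$ is a finite-dimensional space of smooth sections.

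*Step 3: no cokernel.* Suppose that a smooth covector density $\mu$ annihilates $g^*P\psi$ for all $g$ and $\psi$. Differentiating in $g$ gives $\int_\Sigma\mu\cdot[W,A]=0$ for all $W\in\mathfrak t$, where $A=P\psi$. Integrating by parts in local coordinates,
$$(DA)^\top\mu+(\operatorname{div}A)\,\mu+(D\mu)A=0 .$$
Take $\psi=\ell^2/2$, where $\ell(y_0)=0$ and $d\ell(y_0)=\xi$. Then $A(y_0)=0$ and $DA(y_0)=G\xi\,\xi^\top$, so at $y_0$
$$(\mu\cdot G\xi)\,\xi+(\xi\cdot G\xi)\,\mu=0 .$$
Pairing with $G\xi$ gives $\mu\cdot G\xi=0$, and hence $\mu(y_0)=0$. The space of such $\mu$ is $\mathcal T$-invariant, so $\mu=0$.

Thus, after adding finitely many terms to $\mathcal P$, we have $\ker\mathcal P^*=0$. Then $\mathcal P\mathcal P^*$ is elliptic and invertible, and this persists under small changes of the coefficients.

*Step 4: conclusion.* Choose $\kappa_1,\dots,\kappa_m$ as in Step 1, supported in disjoint and descending intervals of $H$, with each $P_{\kappa_k}$ close to $P$. Apply Lemma 4 in the gap above each of these intervals, so that the transition map accumulated before the $k$th interval is close to $g_k$ modulo a constant delay. Let $f_0$ be the sum of these modifications.

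For $f$ near $f_0$, put
$$L_f(\psi_1,\dots,\psi_m)=\sum_k\kappa_k\cdot(\psi_k\circ\Psi_f^{-1}),\qquad \mathcal P_f=D_fL_f .$$
The differential operator $\mathcal P_f$ is close to $\mathcal P$. Hence $L_f\mathcal P_f^*(\mathcal P_f\mathcal P_f^*)^{-1}$ is a right inverse of $D_f$.

To work in a tame space, write $f=f_0+\chi h$. Here $h$ is periodic on a large cube, and $\chi$ is a cutoff in $\{H\in I\}$ that equals $1$ on every $\operatorname{supp}\kappa_k$. The transition map, $L_f$, and the coefficients of $\mathcal P_f$ are built from flows over a fixed time interval by differentiation, composition, algebraic operations, and integration.

Such flows are smooth tame in the vector field $Y$. Indeed, Gronwall's inequality and interpolation give $\|\Phi_Y\|_{C^k}\le C_k(1+\|Y\|_{C^k})$ on $C^1$-bounded sets, and the derivatives in $Y$ are given by variation of constants. By Theorem 3, the right inverse is smooth tame and the transition map is locally surjective at $f_0$. ∎

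*Proof of Theorem 7.* Split $I$ into an upper interval $I_1$ and a lower interval $I_2$. By Lemma 5, $\mathcal R(I_1)$ contains a non-empty open set $\mathcal O$. For any $g\in\mathcal T$, the open set $g\mathcal O^{-1}$ meets $\mathcal R(I_2)$ by Lemma 4. Hence $g\in\mathcal R(I)$ by (6). ∎

## Concluding Remarks

Once the coordinates are learned, an invertible matrix $G$ with non-zero dissipation restricts strictly dissipative dynamics only at the equilibria. This allowed us to find all universal matrices. It also shows that an exact fit does not reveal how a system dissipates: the same field can arise from friction in every variable and from a single damper, with different energies.

Two matters remain open. At resonant equilibria, Theorem 4 leaves a local problem that we have not solved. Our construction also gives no useful bounds on the derivatives of $u$ and $H$, and hence none on the size of the networks.

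## Appendix A. Proof of Theorem 4

Necessity is immediate. For sufficiency, we may assume after a reflection that the charts preserve orientation, and after translations that they fix the zeros. Their germs then extend to a single diffeomorphism of $\mathbb R^N$.

So we may assume that $X=G\nabla h_p$ on disjoint closed balls $B_p$ around the zeros $p\in K$. Let $K'$ be a compact neighborhood of $K\cup\bigcup B_p$ on which $X$ is strictly dissipative and has no other zeros.

**Step 1: an energy with the given germs.** Let $\bar h$ be a smooth function equal to $h_p$ on each $B_p$. Consider a level $\{V=c\}$ that contains zeros. Near this level, choose $\rho$ with values in $[0,1]$ and $X\rho=0$, equal to $1$ near those zeros and supported inside their balls. To obtain it, extend a bump function on the level along the flow, which is transverse to the level away from the zeros.

Put $\tilde h=\bar h+C(1-\rho)(V-c)$. Then
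$$X\tilde h=X\bar h+C(1-\rho)XV .$$
On the balls, $X\bar h\le0$. So for large $C$ we have $X\tilde h\le0$ near the level in $K'$, with equality only where $\rho=1$. At such points $d\rho=0$, and hence $\nabla\tilde h=\nabla h_p$.

Extend $\tilde h$ smoothly to $K'$, and put $H=\tilde h+C'\chi(V)$. Here $\chi'\ge0$ vanishes exactly on very short closed intervals around the values $V(p)$. The set $\Lambda=\{\rho=1,\ \chi'(V)=0\}$ is a compact neighborhood of the zeros inside $\bigcup B_p$. For large $C'$,
$$X=G\nabla H\ \text{ on }\Lambda,\qquad XH<0\ \text{ on }K'\setminus\Lambda. \tag{7}$$

**Step 2: extension to $\mathbb R^N$.** Extend $H$ to a proper function that is bounded below and whose new critical points are non-degenerate. Put $X_0=G\nabla H$.

We arrange that no non-constant orbit segment of $X_0$ outside $\Lambda$ lies in $\{R\nabla H=0\}$. Fix $b\neq0$ in the range of $R$. On such a segment,
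$$X_0^k(b\cdot\nabla H)=0,\qquad k=0,\dots,N .$$
The highest-order term of the $k$th equation is $D^{k+1}H[b,X_0,\dots,X_0]$. So where $\nabla H\neq0$, these equations define a submanifold of codimension $N+1$ in the jet space.

By Thom's transversality theorem, we can avoid this submanifold away from $\Lambda$ and the critical points. We use a locally finite sequence of compactly supported perturbations of $H$ in that open set. The $j$th is taken smaller than $2^{-j}$ in $C^j$, and small enough to preserve (7) and create no critical points.

Now compose $H$ with a non-decreasing function that is the identity up to a level above $H(K')$, has positive derivative up to a higher regular value, and is constant afterwards. Then $X_0$ has compact support, and it has finitely many zeros in $\Omega=\{H<\max H\}$.

Replace $X$ by $\zeta X+(1-\zeta)X_0$, where the cutoff $\zeta$ is supported in $K'$ and equals $1$ near $K\cup\bigcup B_p$. By (7), $XH\le0$, with equality only where $X=X_0$. The support of $X-X_0$ is compact in $\Omega$ and contains no zero of $X_0$.

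**Step 3: a common Lyapunov function.** Define
$$W=\pi^{-1/2}\int_{\mathbb R}e^{-t^2}\,H\circ\Phi^t_{X_0}\,dt .$$
This function is smooth, because the derivatives of the flow grow at most exponentially. We have $X_0W<0$ unless $H$ is constant on the whole orbit.

By Step 2, a non-constant orbit with constant $H$ would lie in $\Lambda$. It would then be a complete orbit of the original field in a single ball $B_p$, tending to $p$ in both directions. This contradicts the decrease of $V$. Hence $X_0W<0$ on $\Omega$ away from the zeros.

Put $E=(1-\eta)H+\eta W$. On the compact set $\operatorname{supp}(X-X_0)$, we have $XW=X_0W<0$ wherever $XH=0$. So for small $\eta>0$, both $X$ and $X_0$ strictly decrease $E$ on $\Omega$ away from the zeros.

At the zeros, $E=H$. Let $c_1<\dots<c_l$ be these values, and let $c_{l+1}=\max H$. For small $\eta$, each slab $\Pi_i=\{c_i<E<c_{i+1}\}$ contains a set $\{a\le H\le b\}$ satisfying Assumption 2, with $\Sigma$ a level of $E$ in $\Pi_i$.

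**Step 4: agreement near the critical levels.** Let $L=\{E=c_i\}$ with $i\le l$. For non-stationary $x\in L$ and small $t$, define $w(\Phi_X^tx)=\Phi_{X_0}^tx$. This map is the identity near $L\setminus\operatorname{supp}(X-X_0)$. It therefore extends to a conjugacy on a neighborhood of $L$, and $w-\mathrm{id}=O(|E-c_i|)$.

Take a cutoff $0\le\rho_\varepsilon\le1$ supported in $(-\varepsilon,\varepsilon)$, equal to $1$ near $0$, with $|s\rho_\varepsilon'(s)|\le\varepsilon$. Put
$$w_\varepsilon=\mathrm{id}+\rho_\varepsilon(E-c_i)\,(w-\mathrm{id}).$$
Then $Dw_\varepsilon=I+\rho_\varepsilon(Dw-I)+O(\varepsilon)$. On $L$, for $0\le\rho\le1$, the matrix $I+\rho(Dw-I)$ fixes $TL$ and maps $X$ to $(1-\rho)X+\rho X_0$.

So for small $\varepsilon$, the map $w_\varepsilon$ is a compactly supported local diffeomorphism of $\mathbb R^N$, and hence a diffeomorphism. The image of $X$ under it still decreases $E$ and equals $X_0$ near $L$. We may thus assume that $X-X_0$ has compact support in $\bigcup\Pi_i$.

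**Step 5: the slabs.** We treat one slab at a time. Let $Y$ equal $X$ on $\Pi_i$ and $X_0$ on the rest of its cylinder. All convex combinations of $Y$ and $X_0$ decrease $E$ and are passing, so $\mathsf s(Y)\in\mathcal T$.

By Theorem 7, there is $f_i$ supported in $\Pi_i$ such that $G\nabla(H+f_i)$ has the same transition map as $Y$, up to a constant delay. Let $X'$ equal $G\nabla(H+f_i)$ on $\Pi_i$ and $X$ elsewhere. Choose levels $c_i<a'<b'<c_{i+1}$ of $E$ that enclose both modifications. There is then a constant $T$ with the following property. If orbits $\gamma$ of $X$ and $\gamma'$ of $X'$ agree until they reach the level $b'$, then $\gamma'(t)=\gamma(t+T)$ once they are below $a'$.

Define a map $w$ by two formulas, with $t$ large:

- $w=\Phi_{X'}^{t}\circ\Phi_X^{-t}$ at points whose backward orbit enters $\{E>b'\}$;
- $w=\Phi_{X'}^{-t}\circ\Phi_X^{t+T}$ at points whose forward orbit enters $\{E<a'\}$.

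These two open invariant sets cover $\mathbb R^N$. Each formula is locally independent of large $t$, and they agree on the overlap by the property above. Exchanging $X$ and $X'$, and replacing $T$ by $-T$, gives the inverse. So $w$ is a diffeomorphism that conjugates $X$ to $X'$.

After all slabs have been treated, $X$ is conjugate to $G\nabla(H+\sum_if_i)$. ∎

## Appendix B. Proof of Theorem 6

Let $G=G_{M,1}$, and let $A$ be the linearization at a zero. By Lemma 2 and Theorem 1, a chart as in Theorem 4 exists. If $A$ has a real eigenvalue, then $A$ commutes with a reflection, so charts of both orientations exist.

Suppose that $A$ has no real eigenvalue, and let $U$ be the derivative of any such chart. Then $UAU^{-1}=GB$ with $B$ symmetric. Putting $P=U^{-1}B^{-1}U^{-\top}$, we obtain
$$AP=U^{-1}GU^{-\top}=S'-bb^\top,\qquad o(S')=\operatorname{sgn}(\det U)\,o(S),$$
for a skew-symmetric $S'$ and a vector $b$. Thus $P$ is given by (4). Since $P$ is invertible, all $b_i\ne0$.

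We claim that $o(S')$ is the chirality of $A$. Both quantities transform in the same way under linear changes of coordinates. So we may assume that $A=\bigoplus_j(\mu_jI+\omega_jJ_2)$, where $J_2$ is the rotation by $\pi/2$ and $\omega_j>0$.

Keeping $b$ fixed, perturb the $\omega_j$ slightly to make them distinct, and then replace $\mu_j$ by $\varepsilon\mu_j$ with $\varepsilon\downarrow0$. Along this path, (4) shows that $\det S'=\det(AP)\ne0$, so $o(S')$ is constant. If $b^{(j)}$ denotes the component of $b$ in the $j$th plane, then (4) gives
$$\varepsilon P\to\bigoplus_j\Big(-\frac{|b^{(j)}|^2}{2\mu_j}\Big)I,\qquad \varepsilon S'\to\bigoplus_j\Big(-\frac{|b^{(j)}|^2\omega_j}{2\mu_j}\Big)J_2 .$$
The orientation of this limit differs from $o(A)$ by one sign for each $j$ with $\mu_j>0$. This proves the claim.

Hence the orientation of the chart is forced, and it equals $o(S)$ times the chirality. Theorem 4 completes the proof. ∎
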